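\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hw}{\hat{\theta}^{\,w}_{n}}
\newcommand{\tw}{\tilde{\theta}^{\,w}_{n}}

\begin{document}

\begin{center}
{\bf\large Window Estimators of the Power of Moments\\ and the Exact Range of Consistent Estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The power of moments of a random variable $X$ is $\theta=\sup\{r\ge0:\EE|X|^r<\infty\}$. Chang, Li, Qi and Rosalsky showed that an estimator based on the sample maximum is consistent for $\theta$ exactly when $\ln\PP(|X|>x)/\ln x$ has a limit. We estimate $\theta$ without this assumption by
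\[
\min_{k_n\le j\le m_n}\frac{\ln(n/j)}{\ln(e\vee Y_{n,j})},
\]
where $Y_{n,j}$ is the $j$th largest of $|X_1|,\dots,|X_n|$, and we find the necessary and sufficient condition for consistency. These estimators form a complete class. On any model in which tails may be made heavier without changing $\theta$, and in which no finite value of $\theta$ is isolated from the right, either one of them is strongly consistent or no consistent estimator exists. Their error probabilities can be made smaller than $e^{-v_n}$ for any prescribed $v_n=o(n)$. After a small correction, the error is $o(1/\ln n)$ almost surely for Pareto tails with unknown logarithmic factors. Neither rate can be improved by any estimator.
\end{abstract}

\section{Motivation}

Suppose that we observe independent copies $X_1,\dots,X_n$ of a real random variable $X$ with unknown law $F$, and wish to know which moments of $X$ are finite. The parameter to be estimated is the {\it power of moments}
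\[
\theta=\theta(F)=\sup\{r\ge0:\ \EE|X|^r<\infty\}\in[0,\infty].
\]
We write $\bar F(x)=\PP(|X|>x)$ and $\log x=\ln(e\vee x)$, and we let $Y_{n,1}\ge\dots\ge Y_{n,n}$ be the ordered values of $|X_1|,\dots,|X_n|$.

Chang, Li, Qi and Rosalsky (2017, Theorem 2.6) studied $\hat\theta_n=\log n/\log Y_{n,1}$. They proved that $\liminf_n\hat\theta_n=\theta$ almost surely (a.s.) for every $F$, and that $\hat\theta_n$ is consistent if and only if
\begin{equation}\label{old}
\lim_{x\to\infty}x^r\bar F(x)=\infty\quad\text{for all finite } r>\theta .
\end{equation}
Under \eqref{old}, with $0<\epsilon<\theta<\infty$, they found $\PP(|\hat\theta_n-\theta|\ge\epsilon)=n^{-\epsilon/(\theta-\epsilon)+o(1)}$. For Pareto tails with logarithmic factors they obtained a nondegenerate limit law at the scale $1/\ln n$, with a centering that depends on those factors.

Condition \eqref{old} says that $-\ln\bar F(x)/\ln x$ converges, whereas $\theta$ is in general only the lower limit of this ratio. To our knowledge it is the weakest assumption under which $\theta$ has been consistently estimated. Cadena (2015) uses it for the ratio $\ln(n/k)/\ln Y_{n,k+1}$. Zeevi and Glynn (2004) use its analogue on the exponential scale for maxima of mixing sequences. The estimator of Hill (1975) rests on the stronger assumption of regular variation; see Mason (1982). For regularly varying tails, G\"osgens, van Parys and Zwart (2026) study large deviations of Hill's estimator. They also show that a rescaled ratio of Cadena's type overestimates $\theta$ with a probability that decays faster than exponentially in $k$.

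How far beyond \eqref{old} can one go? To answer this we take the smallest of these ratios over a range of ranks. Call $w:(0,\infty)\to(0,\infty)$ a {\it window} if
\[
w\text{ is nondecreasing},\qquad \lim_{t\to\infty}w(t)=\infty,\qquad w(t)\le t,\qquad w(t)/t\text{ is nonincreasing}.
\]
Examples are $t$, $\ln(1+t)$, and the iterates of the latter. Let $k_n$ be positive integers with
\begin{equation}\label{kn}
k_n\le k_{n+1}\le2k_n,\qquad k_n/n\to0 .
\end{equation}
For $n$ so large that $k_n<n$, put $t_n=\ln(n/k_n)$, $m_n=\lfloor ne^{-w(t_n)}\rfloor$ and
\[
\hw=\min_{k_n\le j\le m_n}\frac{\ln(n/j)}{\log Y_{n,j}} .
\]
The choice $w(t)=t$, $k_n=1$ gives back $\hat\theta_n$ for $n\ge3$. We proceed in five steps.

{\bf Step 1.} Theorem 2.1 shows that $\hw$ is consistent, weakly or strongly, if and only if
\begin{equation}\label{Cw}
\lim_{t\to\infty}\ \sup_{w(t)\le s\le t}e^s\bar F(e^{s/r})=\infty\quad\text{for all finite }r>\theta .\tag{$C_w$}
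\end{equation}
For $w(t)=t$ this is \eqref{old}. For a slowly growing $w$, the tail need only be large along a very sparse sequence of points.

{\bf Step 2.} Theorem 2.2 gives large deviation probabilities at the speed $k_n\ln(n/k_n)$ in place of $\ln n$.

{\bf Step 3.} Theorem 2.3 corrects $\hw$ so that its error is $o(1/\ln n)$ a.s.\ on a class containing all the tails for which the limit law of $\hat\theta_n$ was obtained. One estimator thus improves on all three parts of the theorem of Chang et al.

{\bf Step 4.} Theorems 2.4 and 2.5 are converses to Step 1 for arbitrary estimators. They show that the conditions \eqref{Cw} describe the full range of consistent estimation.

{\bf Step 5.} Theorem 2.6 shows that the rates in Steps 2 and 3 are optimal.

General topological criteria for the existence of consistent estimators and tests are due to Le Cam and Schwartz (1960), Dembo and Peres (1994), and Boeken, Skapinakis, Genin and Mooij (2026). Step 4 is in their spirit, but gives an explicit condition on tails and an explicit estimator.

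The theorems are stated in Section 2 and proved in Section 3. Section 4 treats testing. Section 5 contains an application and two examples.

\section{Statement of the main results}

Throughout, $\{X_n\}$ is an i.i.d.\ sequence with law $F$, $w$ is a window, and $\{k_n\}$ satisfies \eqref{kn}. With $\inf\emptyset=\infty$, define
\[
\theta_w=\theta_w(F)=\inf\Big\{r>0:\ \lim_{t\to\infty}\sup_{w(t)\le s\le t}e^s\bar F(e^{s/r})=\infty\Big\}.
\]
By Markov's inequality $\theta_w\ge\theta$. The supremum is nondecreasing in $r$, so \eqref{Cw} holds if and only if $\theta_w=\theta$.

\begin{theorem}
For every $F$,
\begin{equation}\label{lims}
\liminf_{n\to\infty}\hw=\theta\quad\text{and}\quad\limsup_{n\to\infty}\hw=\theta_w\quad\text{a.s.}
\end{equation}
The following are equivalent: {\rm(i)} $\hw\to\theta$ a.s.; {\rm(ii)} $\hw\to\theta$ in probability; {\rm(iii)} $F$ satisfies \eqref{Cw}.
\end{theorem}

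The criterion does not involve $k_n$, which can therefore be used to reduce the error probabilities.

\begin{theorem}
{\bf(i)} For every $F$ and $0<r<\theta$,
\[
\limsup_{n\to\infty}\frac{\ln\PP(\hw\le r)}{k_n\ln(n/k_n)}=1-\frac{\theta}{r}.
\]
If \eqref{old} holds, the upper limit is a limit.

{\bf(ii)} For every $F$, $\theta_w<r<\infty$ and $0<c<1-\theta_w/r$,
\[
\PP(\hw\ge r)\le\exp\{-k_n(n/k_n)^c\}\quad\text{for all large }n.
\]

{\bf(iii)} If \eqref{Cw} holds and $0<\epsilon<\theta<\infty$, then
\[
\limsup_{n\to\infty}\frac{\ln\PP(|\hw-\theta|\ge\epsilon)}{k_n\ln(n/k_n)}=-\frac{\epsilon}{\theta-\epsilon}.
\]
\end{theorem}

\begin{remark}
Given positive numbers $v_n=o(n)$, put $\eta_i=1\wedge\sup_{l\ge i}(v_l/l)$ and $k_n=\lceil\eta_1+\dots+\eta_n\rceil$. Then \eqref{kn} holds and $k_n\ge n\eta_n\ge v_n$ for large $n$. The probability in (iii) is then eventually at most $e^{-v_n}$.
\end{remark}

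We next define the corrected estimator. For $0<c<1$ let $Z_n(c)=\log Y_{n,\lceil n^{1-c}\rceil}$, and put
\[
\Delta_n=Z_n(4/5)-2Z_n(2/5)+Z_n(1/5),\qquad S_n=\frac{\ln n}{5(\Delta_n\vee1)},\qquad\delta_n=w(t_n)^{-1/2}.
\]
Let $\tw$ be the point of $[\hw-\delta_n,\hw+\delta_n]$ nearest to $S_n$. Three order statistics whose levels $\ln(n/j)$ are in geometric progression are also used by de Valk (2016), for quantile estimation.

\begin{theorem}
Theorems 2.1 and 2.2 remain true with $\tw$ in place of $\hw$. Suppose in addition that $0<\theta<\infty$ and
\begin{equation}\label{rv}
\bar F(x)=x^{-\theta}\ell(\ln x),\qquad\text{where $\ell$ is regularly varying at infinity with index }\tau\in\mathbb R .
\end{equation}
Then
\[
\lim_{n\to\infty}(\ln n)(\tw-\theta)=0\quad\text{a.s.}
\]
\end{theorem}

\begin{remark}
Theorem 2.6 (iii) of Chang et al.\ assumes $\bar F(x)\sim x^{-\theta}(\log x)^\tau h(x)$, with $h$ positive and monotone and $h(x^2)/h(x)\to1$. Then $h(e^u)$ is slowly varying, so \eqref{rv} holds. The estimator $\tw$ uses neither $\tau$ nor $h$.
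\end{remark}

We turn to the converses. An {\it estimator} is any sequence of Borel maps $T_n:\mathbb R^n\to[0,\infty]$. It is {\it consistent at $F$} if $T_n(X_1,\dots,X_n)\to\theta(F)$ in probability under $F$.

\begin{theorem}
Let $\mathcal P$ be a set of laws on $\mathbb R$ such that
\begin{itemize}
\item[\rm(a)] if $F\in\mathcal P$, $\bar G(x)\ge\bar F(x)$ for all $x\ge0$, and $\theta(G)=\theta(F)$, then $G\in\mathcal P$;
\item[\rm(b)] each finite value of $\theta$ on $\mathcal P$ is a limit of strictly larger values of $\theta$ on $\mathcal P$.
\end{itemize}
Then the following are equivalent:
\begin{itemize}
\item[\rm(i)] some estimator is consistent at every $F\in\mathcal P$;
\item[\rm(ii)] there is a window $w$ such that every $F\in\mathcal P$ satisfies \eqref{Cw};
\item[\rm(iii)] there is a window $w$ such that $\hw\to\theta(F)$ a.s.\ under every $F\in\mathcal P$.
\end{itemize}
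\end{theorem}

\begin{remark}
Property (a) holds for any model defined by lower bounds on the tail in terms of $\theta$. The laws satisfying \eqref{old} form a model with properties (a) and (b), and so do those satisfying \eqref{Cw}. Some assumption like (b) is needed, since a model on which $\theta$ is constant always has a consistent estimator.
\end{remark}

The estimators $\hat\theta_n$, $\hw$ and $\tw$ do not underestimate $\theta$ in the limit, whatever the law:
\begin{equation}\label{safe}
\lim_{n\to\infty}\PP_F(T_n\le r)=0\quad\text{for every law $F$ and every }r<\theta(F).
\end{equation}
Among estimators with this property, the comparison can be made one law at a time.

\begin{theorem}
Let $T_n$ satisfy \eqref{safe}. Let $\mathcal D$ be the set of laws with a bounded density with respect to a fixed locally finite Borel measure $\mu$ on $\mathbb R$. Then there is a window $w$ such that, for every $F\in\mathcal D$,
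\begin{itemize}
\item[\rm(i)] $\limsup_nT_n\ge\limsup_n\hw$ a.s.;
\item[\rm(ii)] if $T_n$ is consistent at $F$, then $\hw\to\theta(F)$ a.s.
\end{itemize}
If each $T_n$ is lower semicontinuous, the same is true with $\mathcal D$ the set of all laws.
\end{theorem}

The last theorem shows that $o(n)$ in Remark 2.1 and $o(1/\ln n)$ in Theorem 2.3 cannot be improved.

\begin{theorem}
Let $T_n$ be any estimator.

{\bf(i)} If $T_n$ is consistent at every law satisfying \eqref{old}, then for every $F$ with $\theta<\infty$ and every $\epsilon>0$,
\[
\lim_{n\to\infty}n^{-1}\ln\PP_F(|T_n-\theta|\ge\epsilon)=0 .
\]

{\bf(ii)} For every positive sequence $\epsilon_n\to0$ there is a law $F$, with $\bar F(x)\sim Cx^{-\theta}$ for some $C>0$ and $\theta\in[1,2]$, under which $(\ln n)|T_n-\theta|/\epsilon_n$ is not bounded in probability.
\end{theorem}

Logarithmic lower bounds of minimax type for the corresponding problem on the exponential scale are due to Hall, Teugels and Vanmarcke (1992) and Zeevi and Glynn (2004). Part (ii) is a version at a single law. Its proof iterates a tail perturbation of the kind used by Hall and Welsh (1984). Part (i) is a standard change of measure.

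\section{Proofs of the main results}

For $s>0$ let $Q(s)=\inf\{x\ge0:\bar F(x)\le e^{-s}\}$ and $L(s)=\log Q(s)$. The function $L$ is nondecreasing, and right continuity of $\bar F$ gives
\begin{equation}\label{inv}
L(s)>u\iff\bar F(e^u)>e^{-s}\qquad(s>0,\ u\ge1).
\end{equation}
Let $E_1,E_2,\dots$ be independent standard exponential variables, and let $E_{n,1}\ge\dots\ge E_{n,n}$ be the ordered values of the first $n$. Since $Q(E_i)$ has the law of $|X|$, in proving Theorems 2.1--2.3 we may assume that $\log Y_{n,j}=L(E_{n,j})$.

Put $I_t=[w(t),t]$ and $s_{n,j}=\ln(n/j)$. Since $w(t)/t$ is nonincreasing,
\begin{equation}\label{scale}
w(\lambda t)\le\lambda w(t)\quad\text{and}\quad\lambda I_t\subset I_{\lambda t}\qquad(\lambda\ge1).
\end{equation}
We have $s_{n,j}\in I_{t_n}$ for $k_n\le j\le m_n$. Conversely,
\begin{equation}\label{grid}
u\in I_{t_n},\ j=\lfloor ne^{-u}\rfloor\quad\Longrightarrow\quad k_n\le j\le m_n\ \text{ and }\ u\le s_{n,j}\le u+\ln2 .
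\end{equation}
By \eqref{kn}, $t_n\to\infty$ and $|t_{n+1}-t_n|\le\ln2$.

We use two standard facts. A binomial variable $B$ with mean $M$ satisfies the Chernoff bounds
\begin{equation}\label{chern}
\PP(B\le(1-\eta)M)\le e^{-\eta^2M/2},\qquad\PP(B\ge(1+\eta)M)\le e^{-\eta^2M/3}\qquad(0<\eta<1).
\end{equation}
If two laws $F,G$ have the same restriction to a Borel set whose complement has mass $p$, then
\begin{equation}\label{couple}
|F^{\otimes n}(A)-G^{\otimes n}(A)|\le np\quad\text{for all Borel }A\subset\mathbb R^n .
\end{equation}

\begin{lemma}
Let $\psi_w(t)=\inf_{s\in I_t}s/L(s)$.

{\rm(i)} If $x_n\to\infty$ and $x_{n+1}/x_n\to1$, then $\liminf_n\psi_w(x_n)=\theta$ and $\limsup_n\psi_w(x_n)=\theta_w$.

{\rm(ii)} If $0<b<1$ and $\theta_w<br<\infty$, then for all large $t$ there is $u\in I_t$ with $\bar F(e^{u/r})>e^{-bu}$.
\end{lemma}

\begin{proof}
If $0<r<\theta$, then $\bar F(x)\le x^{-r}$ for large $x$. Conversely, this bound implies $r\le\theta$. By \eqref{inv}, the bound is equivalent to $s/L(s)\ge r$ for large $s$. Hence $\liminf_{s\to\infty}s/L(s)=\theta$. As $t\in I_t$ and $w(t)\to\infty$, also $\liminf_{t\to\infty}\psi_w(t)=\theta$.

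Let $\rho=\limsup_{t\to\infty}\psi_w(t)$. If $r>\theta_w$, then for large $t$ some $s\in I_t$ has $e^s\bar F(e^{s/r})>1$, and \eqref{inv} gives $\psi_w(t)<r$. Thus $\rho\le\theta_w$.

Now let $0<b<1$ and $\rho<br<\infty$. For large $t$ some $s\in I_{bt}$ has $s/L(s)<br$. By \eqref{scale} and \eqref{inv}, the point $u=s/b$ lies in $I_t$ and satisfies $\bar F(e^{u/r})>e^{-bu}$. Then $e^u\bar F(e^{u/r})>e^{(1-b)w(t)}\to\infty$, so $\theta_w\le r$. Every finite $r>\rho$ admits such a $b$. Hence $\rho=\theta_w$, and (ii) is proved as well.

To pass to sequences, let $\lambda\ge1$ and $s\in I_t$. The point $s'=s\vee w(\lambda t)$ lies in $I_{\lambda t}$, and $s\le s'\le\lambda s$ by \eqref{scale}. So $s'/L(s')\le\lambda s/L(s)$, and therefore $\psi_w(\lambda t)\le\lambda\psi_w(t)$. For large $t$, let $n$ be the last index with $x_n\le t$. Then $t<x_{n+1}$ and
\[
\frac{x_n}{x_{n+1}}\,\psi_w(x_{n+1})\le\psi_w(t)\le\frac{x_{n+1}}{x_n}\,\psi_w(x_n).
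\]
Since $n\to\infty$ with $t$, (i) follows.
\end{proof}

The next lemma is of a classical kind; we include the short proof.

\begin{lemma}
{\rm(i)} Almost surely, for all large $n$,
\[
|E_{n,j}-s_{n,j}|\le3\ln s_{n,j}\quad\text{for all }1\le j\le m_n.
\]

{\rm(ii)} For $0<c<1$, $E_{n,\lceil n^{1-c}\rceil}-c\ln n\to0$ a.s.
\end{lemma}

\begin{proof}
(i) Write $s=s_{n,j}$, and note that $s\ge w(t_n)\to\infty$ for $j\le m_n$. The function $\phi(x)=e^x/(2+x)^2$ increases on $[0,\infty)$, and $\EE\phi(E_1)=1/2$. By the strong law of large numbers, a.s.\ for all large $n$ we have $j\phi(E_{n,j})\le\sum_{i\le n}\phi(E_i)\le n$ for all $j$. Thus $\phi(E_{n,j})\le e^s<\phi(s+3\ln s)$ for $j\le m_n$, which gives the upper bound.

The number of $i\le n$ with $E_i>s-3\ln s$ is binomial with mean $js^3\ge2j$. By \eqref{chern},
\[
\PP(E_{n,j}\le s-3\ln s)\le\exp(-js^3/8)\le\exp(-(\ln n)^3/8),
\]
because $j\ln^3(n/j)$ increases in $j$ as long as $\ln(n/j)\ge3$. Sum over $j\le m_n$ and over $n$, and apply the Borel--Cantelli lemma.

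(ii) For fixed $y\ne0$ and large $n$, the number of $i\le n$ with $E_i>c\ln n+y$ is binomial with mean $e^{-y}n^{1-c}$. By \eqref{chern} and the Borel--Cantelli lemma, its ratio to $\lceil n^{1-c}\rceil$ tends to $e^{-y}$ a.s. Taking all rational $y\neq0$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem 2.1]
Fix $\lambda>1$. By Lemma 3.2 (i), a.s.\ for all large $n$,
\[
L(s_{n,j}/\lambda)\le\log Y_{n,j}\le L(\lambda s_{n,j}),\qquad k_n\le j\le m_n .
\]
Since $\lambda s_{n,j}\in I_{\lambda t_n}$, the right inequality gives $\hw\ge\lambda^{-1}\psi_w(\lambda t_n)$. For $s\in I_{t_n/\lambda}$, apply \eqref{grid} to $u=\lambda s$. The left inequality gives
\[
\hw\le\frac{\lambda s+\ln2}{L(s)}\le\frac{\lambda^2s}{L(s)}
\]
for large $n$, uniformly in $s$. Hence, a.s.\ for all large $n$,
\begin{equation}\label{sand}
\lambda^{-1}\psi_w(\lambda t_n)\le\hw\le\lambda^2\psi_w(t_n/\lambda).
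\end{equation}
Apply Lemma 3.1 (i) and let $\lambda\downarrow1$ along a sequence. This proves \eqref{lims}, and with it (iii)$\Rightarrow$(i)$\Rightarrow$(ii). The lower bound in \eqref{sand} is nonrandom and holds with probability tending to one. So (ii) implies $\theta_w/\lambda\le\theta$ for every $\lambda>1$, which is (iii).
\end{proof}

\begin{proof}[Proof of Theorem 2.2]
All estimates below are for large $n$.

(i) Let $0<c<\theta/r-1$, and choose $a<\theta$ with $c<a/r-1$. Then $\PP(|X|\ge x)\le x^{-a}$ for large $x$. If $\hw\le r$, then $Y_{n,j}\ge e^{s_{n,j}/r}$ for some $j\in[k_n,m_n]$. Uniformly for such $j$,
\[
\PP(Y_{n,j}\ge e^{s_{n,j}/r})\le\binom nj e^{-ajs_{n,j}/r}\le\exp\{j(1+s_{n,j}-as_{n,j}/r)\}\le e^{-cjs_{n,j}} .
\]
The derivative of $x\ln(n/x)$ is at least $1$ on $[1,m_n]$, so $js_{n,j}\ge k_nt_n+j-k_n$. Summing over $j$ gives $\PP(\hw\le r)\le e^{-ck_nt_n}/(1-e^{-c})$. This proves the upper bound, and settles the case $\theta=\infty$.

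Let $\theta<a<\infty$. Apply Lemma 3.1 (i) to the identity window and $x_n=at_n/r$. It shows that $L(x_n)>t_n/r$ for infinitely many $n$, and for all large $n$ under \eqref{old}. For these $n$, \eqref{inv} gives $\bar F(e^{t_n/r})>p$, where $p=e^{-at_n/r}$. If at least $k_n$ of the $|X_i|$ exceed $e^{t_n/r}$, then $\hw\le r$. Since $p\le1/2$ and $np\le k_n$,
\[
\PP(\hw\le r)\ge\binom n{k_n}p^{k_n}(1-p)^n\ge\Big(\frac{np}{k_n}\Big)^{k_n}e^{-2k_n}=\exp\{-(a/r-1)k_nt_n-2k_n\}.
\]
Let $a\downarrow\theta$.

(ii) Choose $0<b<1-c$ and $r'<r$ with $br'>\theta_w$. By Lemma 3.1 (ii) there is $u\in I_{t_n}$ with $p:=\bar F(e^{u/r'})>e^{-bu}$. Take $j$ as in \eqref{grid}. If $\hw\ge r$, then $\log Y_{n,j}\le(u+\ln2)/r\le u/r'$, so fewer than $j$ of the $|X_i|$ exceed $e^{u/r'}$. Now
\[
np\ge je^{(1-b)u}\ge2j\qquad\text{and}\qquad np\ge ne^{-bt_n}=k_n(n/k_n)^{1-b}.
\]
By \eqref{chern}, $\PP(\hw\ge r)\le\exp\{-k_n(n/k_n)^{1-b}/8\}$. This suffices because $1-b>c$.

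(iii) Use (i) with $r=\theta-\epsilon$ and (ii) with $r=\theta+\epsilon$, and note that $(n/k_n)^c/t_n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem 2.3]
We have $|\tw-\hw|\le\delta_n$, where $\delta_n\to0$ is nonrandom. So Theorem 2.1 transfers. Theorem 2.2 transfers on applying it at $r\pm\eta$ and letting $\eta\downarrow0$.

Assume \eqref{rv}. Regular variation implies that $\ln\ell(u)=O(\ln u)$, and that $\ell(cu)/\ell(u)\to c^\tau$ locally uniformly in $c>0$ (Bingham, Goldie and Teugels, 1987, Chapter 1). For fixed $y$ put $u=(s+\ln\ell(s/\theta)+y)/\theta$. As $s\to\infty$ we have $u\sim s/\theta$, and so $e^s\bar F(e^u)\to e^{-y}$. Taking $y>0$ and $y<0$ in \eqref{inv} yields
\begin{equation}\label{expand}
\theta L(s)=s+\ln\ell(s/\theta)+o(1).
\end{equation}
By \eqref{expand} and Lemma 3.2 (ii), a.s.
\[
\theta Z_n(c)=c\ln n+\tau\ln c+\ln\ell(\theta^{-1}\ln n)+o(1).
\]
The second and third terms cancel in $\Delta_n$, so $\theta\Delta_n=\frac15\ln n+o(1)$. Hence $S_n=\theta+o(1/\ln n)$ a.s.

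By \eqref{expand} and Lemma 3.2 (i), a.s.\ $\theta\log Y_{n,j}=s_{n,j}+O(\ln s_{n,j})$ uniformly in $j\le m_n$. Therefore
\[
\hw-\theta=O\big(\ln w(t_n)/w(t_n)\big)=o(\delta_n)\quad\text{a.s.}
\]
Also $S_n-\theta=o(\delta_n)$ a.s., since $w(t_n)\le\ln n$. Thus a.s.\ $\tw=S_n$ for all large $n$.
\end{proof}

The converses rest on the following lemma. When \eqref{Cw} fails for a slowly growing window, it provides very long stretches on which the tail is too light.

\begin{lemma}
For every countable family $\mathcal G$ of functions $g:\mathbb N\to\mathbb N$ there is a window $w$ with the following property. For every law $F$, every $0<r<\theta_w(F)$ and every $g\in\mathcal G$, there are infinitely many $i\in\mathbb N$ such that
\begin{equation}\label{gap}
\bar F(e^u)\le e^{-ru}\quad\text{for all }u\in[i,g(i)].
\end{equation}
\end{lemma}

\begin{proof}
List $\mathcal G$ as $g_1,g_2,\dots$. Choose $0=z_0<z_1<\cdots$, with increments nondecreasing and at least $1$, such that
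\[
z_l\ge l\max\{g_\nu(i):\nu\le l,\ i\le l^2\},\qquad l\ge1.
\]
Let $w(z_l)=l$, and interpolate linearly. Then $w$ is increasing, unbounded and concave, with $w(0)=0$ and slope at most $1$. So it is a window.

Let $0<r<\theta_w(F)$ and fix $\nu$. By Lemma 3.1 there are arbitrarily large $t$ with $\psi_w(t)\ge r$. For these $t$, \eqref{inv} gives $\bar F(e^u)\le e^{-ru}$ on $[w(t)/r,t/r]$. Put $l=\lfloor w(t)\rfloor$ and $i=\lceil w(t)/r\rceil$. If $t$ is large, then $l\ge r\vee\nu$ and $i\le l^2$, so $t\ge z_l\ge rg_\nu(i)$. Thus $[i,g_\nu(i)]\subset[w(t)/r,t/r]$. Finally, $i\to\infty$ with $t$.
\end{proof}

\begin{proof}[Proof of Theorem 2.4]
Theorem 2.1 gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(i) is trivial. Suppose that $T_n$ is consistent on $\mathcal P$. We first construct a window from $T_n$.

For a nondecreasing, unbounded sequence $c=(c_l)_{l\ge0}$ of nonnegative integers, let $K_c$ be the law on $\{1,e,e^2,\dots\}$ with
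\[
\bar K_c(x)=e^{-c_l}\quad\text{for }e^l\le x<e^{l+1}.
\]
Let $R$ be a countable dense subset of $\theta(\mathcal P)\cap(0,\infty)$. For each $r\in R$ fix $H_r\in\mathcal P$ with $\theta(H_r)=r$, and define a sequence $b$, depending on $r$, by
\[
b_l=\big\lfloor-\ln\big(\bar H_r(e^l)\vee e^{-rl}\big)\big\rfloor .
\]
Then $\bar K_b\ge\bar H_r$, and $\bar K_b(x)\le e\{\bar H_r(x/e)\vee(x/e)^{-r}\}$ for $x\ge1$. Hence $\theta(K_b)=r$. For $i\in\mathbb N$ let
\[
\mathcal K_{r,i}=\{K_c:\ c_l\le b_l\text{ for all }l,\ \ c_l=b_l\text{ for all }l\ge i\}.
\]
This set is finite. Each member has power of moments $r$ and tail at least $\bar H_r$, so it lies in $\mathcal P$ by (a). We can therefore choose $n(r,i)\ge i$ such that
\begin{equation}\label{finite}
\PP_K\big(|T_{n(r,i)}-r|<1/i\big)>1-1/i\quad\text{for every }K\in\mathcal K_{r,i}.
\end{equation}
Next choose an integer $g_r(i)\ge i$ with $n(r,i)\exp(-b_{g_r(i)})\le1/i$. Let $w$ be the window given by Lemma 3.3 for $\{g_r:r\in R\}$.

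Suppose that some $F\in\mathcal P$ has $\theta(F)<\theta_w(F)$. By (b) there is $r\in R$ strictly between these numbers. Put
\[
a_l=\big\lfloor-\ln\big(\bar F(e^l)\vee\bar H_r(e^l)\vee e^{-rl}\big)\big\rfloor\le b_l .
\]
Then $\bar K_a\ge\bar F$, and $\bar K_a(x)\le e\{\bar F(x/e)\vee\bar H_r(x/e)\vee(x/e)^{-r}\}$ for $x\ge1$. So $\theta(K_a)=\theta(F)<r$, and $K_a\in\mathcal P$ by (a).

By \eqref{gap}, for infinitely many $i$ we have $a_l=b_l$ whenever $i\le l\le g_r(i)$. Fix such an $i$ and write $g=g_r(i)$. Put $c_l=a_l$ for $l\le g$ and $c_l=b_l$ for $l>g$. Then $K_c\in\mathcal K_{r,i}$. The laws $K_a$ and $K_c$ agree on $[1,e^g]$ and give mass $e^{-b_g}$ to its complement. By \eqref{couple} and \eqref{finite},
\[
\PP_{K_a}\big(|T_{n(r,i)}-r|<1/i\big)>1-2/i .
\]
So under $K_a$ a subsequence of $T_n$ converges in probability to $r\ne\theta(K_a)$. This contradicts consistency at $K_a$, and (ii) follows.
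\end{proof}

\begin{proof}[Proof of Theorem 2.5]
Let $\mathcal D_i$ be the set of laws with $\mu$-density at most $i$; in the lower semicontinuous case, let $\mathcal D_i$ be the set of all laws. Fix a rational $r>0$ and $i\in\mathbb N$. We claim that there is an integer $g_r(i)\ge i$ such that every $F\in\mathcal D_i$ with $\bar F(e^u)\le e^{-ru}$ on $[i,g_r(i)]$ satisfies
\begin{equation}\label{claim}
\PP_F(T_n>r-1/i)>1-1/i\quad\text{for some }n\ge i .
\end{equation}

If not, for each integer $g\ge i$ there is $F_g\in\mathcal D_i$ that satisfies the tail bound on $[i,g]$ but violates \eqref{claim}. The sequence $F_g$ is tight. Pass to a subsequence converging weakly to a law $K$. By the portmanteau theorem, $\bar K(e^u)\le e^{-ru}$ for all $u\ge i$, so $\theta(K)\ge r$. By \eqref{safe} there is $n\ge i$ such that the set $A=\{T_n>r-1/i\}$ has $K^{\otimes n}(A)>1-1/i$. We reach a contradiction once we show that
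\begin{equation}\label{port}
\liminf_gF_g^{\otimes n}(A)\ge K^{\otimes n}(A).
\end{equation}
If $T_n$ is lower semicontinuous, $A$ is open and \eqref{port} follows from weak convergence of the product laws. In the other case we use the density bound, much as Dembo and Peres (1994) use $L^p$ bounds. For $\eta>0$, regularity of $\mu^{\otimes n}$ gives an open set $O\supset A$ with $\mu^{\otimes n}(O\setminus A)<\eta$. Then $F_g^{\otimes n}(A)\ge F_g^{\otimes n}(O)-i^n\eta$, so the left side of \eqref{port} is at least $K^{\otimes n}(A)-i^n\eta$. Letting $\eta\downarrow0$ proves the claim.

Take $w$ from Lemma 3.3 for the functions $g_r$. Let $F\in\mathcal D$, so that $F\in\mathcal D_i$ for all large $i$, and let $r\in(0,\theta_w(F))$ be rational. Then \eqref{claim} holds for infinitely many $i$. The corresponding events have probabilities tending to one, so a.s.\ infinitely many of them occur. Hence $\limsup_nT_n\ge r$ a.s. If $T_n$ is consistent at $F$, then \eqref{claim} also forces $\theta(F)\ge r$. Let $r\uparrow\theta_w(F)$ and apply Theorem 2.1. (If $\theta_w(F)=0$, both assertions follow directly from that theorem.)
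\end{proof}

\begin{proof}[Proof of Theorem 2.6]
(i) For large $x$ let $G$ be the law of $X$ conditioned on $|X|\le x$. Then $\theta(G)=\infty$, so $G$ satisfies \eqref{old} and $\PP_G(T_n\ge\theta(F)+\epsilon)\to1$. Moreover,
\[
\PP_F(T_n\ge\theta(F)+\epsilon)\ge(1-\bar F(x))^n\,\PP_G(T_n\ge\theta(F)+\epsilon).
\]
Take logarithms, divide by $n$, and let first $n$ and then $x$ tend to infinity.

(ii) Suppose the assertion is false. Then $(\ln n)(T_n-\theta(F))\to0$ in probability under every law $F$ of the stated form. We choose integers $3\le n_1<n_2<\cdots$ inductively. Put
\[
u_i=2\ln n_i,\qquad d_i=2^{-i}/\ln n_i,\qquad\theta_l=1+d_1+\dots+d_l\le2,
\]
and for $l\ge0$ let $F_l$ be the law on $[1,\infty)$ with
\[
-\ln\bar F_l(e^u)=u+\sum_{i=1}^ld_i(u-u_i)^+,\qquad u\ge0 .
\]
Each $F_l$ has the stated form, with index $\theta_l$. Given $n_1,\dots,n_{l-1}$, choose $n_l$ so large that $\epsilon_{n_l}\le4^{-l}$ and
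\begin{equation}\label{stage}
\PP_{F_{l-1}}\big((\ln n_l)|T_{n_l}-\theta_{l-1}|\le2^{-l-1}\big)\ge1-1/l .
\end{equation}
Define $F$ by the same formula with $l=\infty$, and let $\theta=\lim\theta_l$. Since $\sum d_iu_i=2$,
\[
-\ln\bar F(e^u)=\theta u-\sum_id_i(u\wedge u_i)=\theta u-2+o(1),
\]
so $\bar F(x)\sim e^2x^{-\theta}$. The laws $F$ and $F_{l-1}$ agree on $[1,n_l^2]$, whose complement has mass at most $n_l^{-2}$. Also $\theta-\theta_{l-1}\ge d_l$. By \eqref{couple} and \eqref{stage}, with $\PP_F$-probability at least $1-1/l-1/n_l$,
\[
(\ln n_l)|T_{n_l}-\theta|\ge2^{-l-1}\ge2^{l-1}\epsilon_{n_l}.
\]
Thus $F$ has the asserted property, a contradiction.
\end{proof}

\section{Testing hypotheses about the power of moments}

Fix $\theta_0\in(0,\infty)$ and consider $H_0:\theta\le\theta_0$ against $H_1:\theta>\theta_0$. We reject $H_0$ when
\[
\tw>\theta_0+1/\ln n .
\]
Theorems 2.1--2.3 give the following conclusions directly.

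Under any law in $H_1$, the test a.s.\ rejects for all large $n$. For each $0<c<\theta/\theta_0-1$, its type II error probability is eventually at most $\exp\{-ck_n\ln(n/k_n)\}$.

If $\theta<\theta_0$ and \eqref{Cw} holds, the test a.s.\ accepts for all large $n$. For each $0<c<1-\theta/\theta_0$, its type I error probability is eventually at most $\exp\{-k_n(n/k_n)^c\}$.

On the boundary $\theta=\theta_0$, the test a.s.\ accepts for all large $n$ under \eqref{rv}, whatever the function $\ell$. In contrast, Example 4.1 of Chang et al.\ shows that $\PP(\hat\theta_n>\theta_0)$ may tend to $0$ or to $1$ there, according to the sign of the unknown $\tau$.

These statements concern each fixed law. They are not uniform over $H_0$ or $H_1$.

\section{An application of the main results}

The window has to be chosen before the data are seen. We show that one window always serves almost every law, in the sense of any given prior distribution. The space of laws carries the topology of weak convergence.

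\begin{theorem}
For every Borel probability measure $\Pi$ on the space of laws there is a window $w$ such that, for $\Pi$-almost every $F$, $\hw\to\theta(F)$ a.s. In particular, for any countable set of laws one window gives strong consistency at all of them.
\end{theorem}

\begin{proof}
For rational $r>0$ and $i\in\mathbb N$, let $N_{r,i}(F)$ be the least integer $l\ge i$ with $\bar F(e^l)>e^{-rl}$, and let $N_{r,i}(F)=i$ if there is none. This is a finite Borel function of $F$. Such an $l$ exists when $r>\theta(F)$, since otherwise $\bar F(x)=O(x^{-r})$.

Choose integers $g_r(i)\ge i$ with $\Pi(N_{r,i}>g_r(i))\le2^{-i}$, and take $w$ from Lemma 3.3. By the Borel--Cantelli lemma, for $\Pi$-almost every $F$ and every rational $r>0$ we have $N_{r,i}(F)\le g_r(i)$ for all large $i$. For such $F$, a rational $r$ with $\theta(F)<r<\theta_w(F)$ would contradict \eqref{gap}. Hence $\theta_w(F)=\theta(F)$, and Theorem 2.1 applies.
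\end{proof}

\begin{example}
Let $0<\alpha<\infty$ and $0=s_0<s_1<\dots\to\infty$. Let $X$ take the values $e^{s_l/\alpha}$, with $\PP(X\ge e^{s_l/\alpha})=e^{-s_l}$. For large $l$ and $s_l<t\le s_{l+1}$ we have $L(t)=s_l/\alpha$, and hence $\psi_w(t)=\alpha\max\{1,w(t)/s_l\}$. By Lemma 3.1 and its proof,
\[
\theta=\alpha,\qquad\theta_w=\alpha\max\Big\{1,\ \limsup_{l\to\infty}\frac{w(s_{l+1})}{s_l}\Big\}.
\]
If $s_l=l!$ for $l\ge1$, then $\limsup_n\hat\theta_n=\infty$ a.s., while $\hw\to\theta$ a.s.\ for $w(t)=\ln(1+t)$.

On the other hand, given any $w$ we can choose the $s_l$ with $w(s_{l+1})\ge2s_l$, and then \eqref{Cw} fails. The set of all laws has properties (a) and (b) of Theorem 2.4. That theorem therefore contains the expected fact that no estimator of $\theta$ is consistent at every law.
\end{example}

\begin{example}
Tails violating \eqref{old} arise when fractal dimensions are estimated. Let $A$ be the set of positive integers whose leading decimal digit is $1$, and let $A(l)=\#(A\cap[1,l])$. Take two independent random binary sequences, each with independent fair digits at the positions in $A$ and zeros elsewhere. Let $N$ be the first position at which they differ, and let $X=2^N$ be the reciprocal of their distance. Then $\EE X^r$ is the $r$-energy of their common law, and $\theta$ is its lower correlation dimension.

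Here $\bar F(2^l)=2^{-A(l)}$, and $A(l)/l$ has lower limit $1/9$ and upper limit $5/9$. Thus $\theta=1/9$, but $\limsup_n\hat\theta_n=5/9$ a.s. For $r>1/9$, $l=10^i-1$ and $s=rl\ln2$, we have
\[
e^s\bar F(e^{s/r})=2^{(r-1/9)l}\to\infty\quad\text{as }i\to\infty.
\]
Consecutive values of $s$ have ratio at most $11$. So \eqref{Cw} holds, and $\hw\to1/9$ a.s., for every window with $w(t)\le t/11$ for large $t$.
\end{example}

\vskip0.5cm
\noindent{\bf References}

\begin{enumerate}
\item Bingham, N.H., Goldie, C.M., Teugels, J.L.: {\em Regular Variation.} Cambridge University Press, Cambridge (1987)
\item Boeken, P., Skapinakis, E., Genin, K., Mooij, J.M.: Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946 (2026)
\item Cadena, M.: A simple estimator for the $\mathcal M$-index of functions in $\mathcal M$. arXiv:1506.05750 (2015)
\item Chang, S., Li, D., Qi, Y., Rosalsky, A.: A simple point estimator of the power of moments. arXiv:1703.10716 (2017). Published as: A method for estimating the power of moments. {\em J. Inequal. Appl.} (2018). Numbering refers to the arXiv version.
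\item Dembo, A., Peres, Y.: A topological criterion for hypothesis testing. {\em Ann. Statist.} {\bf22}, 106--117 (1994)
\item de Valk, C.: Approximation of high quantiles from intermediate quantiles. arXiv:1307.6501 (version of 2016)
\item G\"osgens, M., van Parys, B.P.G., Zwart, B.: Large and moderate deviations for conservative tail-index estimation. arXiv:2609.31127 (2026)
\item Hall, P., Teugels, J.L., Vanmarcke, A.: The abscissa of convergence of the Laplace transform. {\em J. Appl. Probab.} {\bf29}, 353--362 (1992)
\item Hall, P., Welsh, A.H.: Best attainable rates of convergence for estimates of parameters of regular variation. {\em Ann. Statist.} {\bf12}, 1079--1084 (1984)
\item Hill, B.M.: A simple general approach to inference about the tail of a distribution. {\em Ann. Statist.} {\bf3}, 1163--1174 (1975)
\item Le Cam, L., Schwartz, L.: A necessary and sufficient condition for the existence of consistent estimates. {\em Ann. Math. Statist.} {\bf31}, 140--150 (1960)
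\item Mason, D.M.: Laws of large numbers for sums of extreme values. {\em Ann. Probab.} {\bf10}, 754--764 (1982)
\item Zeevi, A., Glynn, P.W.: Estimating tail decay for stationary sequences via extreme values. {\em Adv. Appl. Probab.} {\bf36}, 198--226 (2004)
\end{enumerate}

\end{document}
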